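# PERIODIC POINTS OF NONEXPANSIVE MAPPINGS AND SMARZEWSKI'S THEOREM IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $C$ be a union of $n$ nonempty weakly compact convex subsets of a Banach space with the Radon–Nikodým property. We prove that every commuting family of nonexpansive self-mappings of $C$ permutes a nonempty set of at most $n$ points. Hence the fixed point theorem of Smarzewski (1991) for $\lambda$-firmly nonexpansive mappings holds in every reflexive Banach space, and for commuting families. An example shows that it does not extend to weakly compact countable unions.

*Keywords and phrases.* $\lambda$-firmly nonexpansive mapping, periodic point, nonconvex set, reflexive space, Radon–Nikodým property.

*2020 Mathematics Subject Classification.* Primary 47H10; Secondary 47H09, 46B22.

## 1. Introduction

Let $C$ be a nonempty subset of a real Banach space $E$. A mapping $T:C\to C$ is *nonexpansive* if it does not increase distances. Given $\lambda\in(0,1)$, it is *$\lambda$-firmly nonexpansive* if
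$$\|Tx-Ty\|\le\|(1-\lambda)(x-y)+\lambda(Tx-Ty)\|\qquad\forall x,y\in C.\tag{1.1}$$
By the triangle inequality, the second property implies the first. Smarzewski [14] showed in 1991 that a $\lambda$-firmly nonexpansive $T$ has a fixed point if $E$ is uniformly convex and $C$ is a finite union of bounded closed convex sets. The interchange of two points shows that nonexpansiveness alone is not enough. Kim [10] studied Ishikawa iterates for one and two mappings in this setting.

Du, Huang and Yen [6] extended Smarzewski's theorem to weakly compact convex pieces in spaces that are uniformly convex in every direction. Kaczor [8] treated pairwise disjoint pieces, each assumed to have a fixed point property. Ariza-Ruiz, Leuştean and López-Acedo [2] passed to uniformly convex geodesic spaces, where they also found periodic points of nonexpansive mappings. These results need either a rotundity condition or disjoint pieces.

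For a single convex set, OpenAI [13] recently proved that reflexivity alone gives a fixed point. By Bruck's theorem [4], it then gives a common fixed point for commuting families. An extension to spaces with the Radon–Nikodým property is attributed in [3] to a note of R. Tanaka. These theorems do not apply directly to a union. No piece need be invariant under $T$ or a power of $T$, and the resolvents and convex combinations used in [13] are not available.

In this paper, we remove uniform convexity from Smarzewski's theorem. We first show that, in a space with the Radon–Nikodým property, a commuting family of nonexpansive self-mappings of a union of $n$ weakly compact convex sets permutes a nonempty set of at most $n$ points (Theorem 3.10). Next, we deduce that commuting $\lambda$-firmly nonexpansive self-mappings of such a union have a common fixed point (Theorem 3.11). In reflexive spaces the pieces may be any closed convex sets, provided that an orbit is bounded (Corollary 3.12). Finally, we show that the finiteness of the union cannot be dropped (Example 3.13).

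The theorem of [13] is the case of one mapping and one piece in a reflexive space, and we do not assume it. We do borrow its central idea: in a composition of averages and nonexpansive mappings, one input at a time is switched to a common base point, and the increments, divided by their weights, are compared with almost diametral points. Our work lies in doing this without convexity and without approximate fixed points.

## 2. Preliminaries

All Banach spaces are real. We write $B(x,r)$ for a closed ball and $t^+=\max\{t,0\}$. A *slice* of a bounded set $S\subset E$ is a nonempty set $\{v\in S:g(v)>t\}$ with $g\in E^*$. The space $E$ has the *Radon–Nikodým property* if and only if every nonempty bounded subset has slices of arbitrarily small diameter. Reflexive spaces and separable dual spaces have this property; see [5]. We recall that the weak topology of a separable weakly compact set is metrizable, and that the closed convex hull of a weakly compact set is weakly compact.

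A *mean* on a set $X$ is a positive linear functional $\mu$ on $\ell_\infty(X)$ with $\mu(1)=1$. We write $\mu(B)=\mu(1_B)$. Let $\mathcal T$ be a commuting family of self-mappings of $X$. A mean is *invariant* if $\mu(\varphi\circ T)=\mu(\varphi)$ for all $\varphi$ and all $T\in\mathcal T$. Invariant means exist by the Markov–Kakutani theorem. We call a bounded function $\varphi\ge0$ *negligible* if $\mu(\varphi)=0$ for every invariant mean $\mu$. Sums, uniform limits and compositions with members of $\mathcal T$ preserve negligibility.

We denote by $\beta X$ the compact space of ultrafilters on $X$. For $\varphi\in\ell_\infty(X)$, the function $\mathcal P\mapsto\lim_{\mathcal P}\varphi$ is continuous on $\beta X$, and means on $X$ correspond to Radon probability measures on $\beta X$. If $*$ is a binary operation on $X$, then $\mathcal P*\mathcal P$ is the ultrafilter determined by
$$\lim_{\mathcal P*\mathcal P}\varphi=\lim_{x\to\mathcal P}\ \lim_{y\to\mathcal P}\varphi(x*y)\qquad\forall\varphi\in\ell_\infty(X).\tag{2.1}$$

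Let $\Gamma$ be the group of finitely supported integer sequences, and let $\Gamma^+$ consist of its nonnegative elements. For commuting mappings $T_1,T_2,\dots$ and $m\in\Gamma^+$, we put $T^m=\prod_kT_k^{m_k}$. The finite sets
$$\Lambda_N=\{m\in\Gamma^+:m_k<N\text{ for }k\le N,\ m_k=0\text{ for }k>N\}$$
satisfy $|(\Lambda_N+m)\triangle\Lambda_N|/|\Lambda_N|\to0$ for every $m\in\Gamma$.

Let $C=\bigcup_{j=1}^nC_j$, where the $C_j$ are nonempty, weakly compact and convex, and let $\mathcal T$ be a family of self-mappings of $C$. A set $K\subset C$ is *admissible* if it is nonempty and $\mathcal T$-invariant, and each $K\cap C_j$ is closed and convex, possibly empty. Admissible sets are weakly compact, so Zorn's lemma gives a minimal one.

## 3. Fixed point theorems

We shall need the following renorming theorem of Odell and Schlumprecht.

**Lemma 3.1** (see [12]). *Every separable Banach space has an equivalent norm $|\cdot|$ such that a relatively weakly compact sequence $\{v_k\}$ converges in norm whenever*
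$$\lim_k\lim_l|v_k+v_l|=2\lim_k|v_k|.$$

The next lemma replaces the lemma of Goebel [7] and Karlovitz [9]. The function $s$ in its proof is an asymptotic radius of the kind used by Lim [11].

**Lemma 3.2.** *Let $C=\bigcup_{j=1}^nC_j$ be a union of nonempty weakly compact convex sets, and let $\mathcal T$ be a commutative semigroup of nonexpansive self-mappings of $C$ containing the identity. Suppose that a minimal admissible set $K$ is connected and has more than one point. Then there are $d>0$, a countable family $\mathcal T'\subset\mathcal T$, and a nonempty separable $\mathcal T'$-invariant set $K'\subset K$ with the following properties. The set $K'$ is a finite union of weakly compact convex sets, and for each $x\in K'$ the function $\big|\|x-\cdot\|-d\big|$ on $K'$ is negligible for $\mathcal T'$.*

**Proof.** Put $K_j=K\cap C_j$. If $f$ is a continuous convex function on $E$ and $f(Tx)\le f(x)$ for all $x\in K$ and $T\in\mathcal T$, then $f$ is constant on $K$, because its nonempty sublevel sets in $K$ are admissible. This applies to
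$$s(x)=\inf_{T\in\mathcal T}\ \sup_{y\in K}\|x-Ty\|,$$
which is convex because the sets $TK$ are directed downwards. Let $d$ be the value of $s$ on $K$.

Let $\mu$ be an invariant mean on $K$. The function $f(x)=\mu(\|x-\cdot\|^2)$ is also constant on $K$. For $x,x'\in K_j$, we have
$$f\Big(\frac{x+x'}2\Big)\le\frac{f(x)+f(x')}2-\frac14\,\mu\big((\|x-\cdot\|-\|x'-\cdot\|)^2\big),$$
so the last term vanishes. Let $\omega\in\beta K$ lie in the support of $\mu$. Then $x\mapsto\lim_{y\to\omega}\|x-y\|$ is constant on each $K_j$. Since $K$ is connected, it has a single value $d_\omega$ on $K$.

For each $T\in\mathcal T$ we have $\mu(TK)=1$, so $TK\in\omega$. Hence $d_\omega\le d$. The weak limit $z\in K$ of $\omega$ satisfies $\|z-x\|\le d_\omega$ for all $x\in K$. Thus $d_\omega>0$ and $d=s(z)\le d_\omega$. Therefore $d=d_\omega>0$, and $\varphi_x=\big|\|x-\cdot\|-d\big|$ is negligible on $K$ for every $x\in K$.

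By weak\* compactness of the set of means, for $x\in K$ and $k\in\mathbb N$ there is a finite family $\mathcal T(x,k)\subset\mathcal T$ such that $\mu(\varphi_x)<1/k$ for every $\mathcal T(x,k)$-invariant mean $\mu$. In countably many steps we obtain nonempty countable sets $X\subset K$ and $\mathcal T'\subset\mathcal T$ such that $X$ is $\mathcal T'$-invariant, each $X\cap K_j$ is closed under midpoints, and $\mathcal T(x,k)\subset\mathcal T'$ for all $x\in X$ and $k\in\mathbb N$.

Put $K'=\overline X=\bigcup_j\overline{X\cap K_j}$. A $\mathcal T'$-invariant mean on $K'$ induces one on $K$. It therefore annihilates $\varphi_x$ for $x\in X$, and by density for $x\in K'$. $\square$

In Lemmas 3.3–3.9 we assume the conclusion of Lemma 3.2, normalized as follows.

**(H)** *$K=\bigcup_{j=1}^nK_j$ is a separable union of nonempty weakly compact convex subsets of $E$, the mappings $T_1,T_2,\ldots:K\to K$ are nonexpansive and commute, and $\big|\|x-\cdot\|-1\big|$ is negligible for every $x\in K$.*

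Then $\operatorname{diam}K\le2$ by the triangle inequality. We fix a dense sequence $\{x_s\}_{s\ge1}$ in $K$. Our aim is to derive from (H) a nonempty bounded set without small slices.

**Lemma 3.3.** *Let $\varphi_1,\dots,\varphi_k$ be negligible, let $\nu_1,\dots,\nu_k$ be positive linear functionals on $\ell_\infty(K)$, and let $\varepsilon>0$. Then some $m\in\Gamma^+$ satisfies $\nu_r(\varphi_r\circ T^m)<\varepsilon$ for all $r$.*

**Proof.** Let $M$ be a translation invariant mean on $\Gamma^+$, acting on the variable $m$. Each functional $\varphi\mapsto M(\nu_r(\varphi\circ T^m))$ is a multiple of an invariant mean. Hence $M\big(\sum_r\nu_r(\varphi_r\circ T^m)\big)=0$. $\square$

We now find base points near which approximate midpoints can be formed inside $K$. Below, $L$ acts on the variable $i$, and real functions on $G$ are extended by zero to $I$.

**Lemma 3.4.** *There exist $\rho\in(0,1)$, a convex $2$-Lipschitz function $a:E\to[0,\infty)$, a negligible function $\psi$, a set $I$ with an action of $\Gamma$ and an invariant mean $L$, a set $G\subset I$ with $L(G)>0$, and points $b_i\in K$ $(i\in G)$ such that the following hold, where $D_i=K\cap B(b_i,\rho)$ and $A=3/\rho$.*

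(i) *If $m\in\Gamma^+$ and $i,i+m\in G$, then $T^mb_i=b_{i+m}$, and hence $T^mD_i\subset D_{i+m}$.*

(ii) *We have $a=\psi$ on each $D_i$, and $L(a(b_i))=0$. Also $(\|x-x_s\|-1)^+\le2^sa(x)$ for all $x$ and $s$.*

(iii) *Each $D_i$ carries a commutative operation $\oplus$ with $x\oplus x=x$ and*
$$\Big\|x\oplus y-\frac{x+y}2\Big\|\le A\min\{a(x),a(y)\}.\tag{3.1}$$

(iv) *There are $z_0\in K$ and $p^0_i\in D_i$ $(i\in G)$ with $L(a(p_i^0))=0$ and $\|p_i^0-z_0\|\le1-\rho$.*

**Proof.** For $J\subset\{1,\dots,n\}$ and $t>0$, put
$$V(J,t)=\{x\in K:\operatorname{dist}(x,K_j)>t\ \text{ for all }j\notin J\}.$$
This set is $K$ when $J=\{1,\dots,n\}$ and is empty when $J=\emptyset$. Choose $J$ minimal such that $1_{V(J,t)}$ is not negligible for some $t>0$. Then $J\ne\emptyset$, and there are $\rho\in(0,1)$ and an invariant mean $\mu$ with $\delta=\mu(V(J,2\rho))>0$. Define
$$a(x)=\max_{j\in J}\operatorname{dist}(x,K_j)+\sum_{s\ge1}2^{-s}(\|x-x_s\|-1)^+,\qquad\psi=a\,1_{V(J,\rho)}.$$

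Let $0<t<\rho$. A point of $V(J,\rho)$ at which the maximum exceeds $t$ lies in $V(J\setminus\{j\},t)$ for some $j\in J$. The indicators of these sets are negligible by minimality of $J$, and the series is negligible by (H). Thus every invariant mean of $\psi$ is at most $t$. Since $t$ is arbitrary, $\psi$ is negligible. Consequently the set
$$V=\{x\in V(J,2\rho):a(x)\le\rho/2\}$$
satisfies $\mu(V)=\delta$ and $\inf_Va=0$.

By invariance of $\mu$, for each $N$ there is $\xi_N\in K$ such that $T^m\xi_N\in V$ for at least $\delta|\Lambda_N|$ elements $m\in\Lambda_N$. Let $I=\mathbb N\times\Gamma$, with $\Gamma$ translating the second coordinate. Fix a free ultrafilter $\mathcal N$ on $\mathbb N$ and put
$$L(\varphi)=\lim_{N\to\mathcal N}\frac1{|\Lambda_N|}\sum_{m\in\Lambda_N}\varphi(N,m),\qquad G=\{(N,m):m\in\Gamma^+,\ T^m\xi_N\in V\}.$$
For $i=(N,m)\in G$, let $b_i=T^m\xi_N$. Then $L$ is invariant, $L(G)\ge\delta$, and (i) holds. Moreover,
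$$D_i\subset V(J,\rho)\subset\bigcup_{j\in J}K_j.$$
The functional $\varphi\mapsto\lim_{N\to\mathcal N}|\Lambda_N|^{-1}\sum_{m\in\Lambda_N}\varphi(T^m\xi_N)$ is an invariant mean on $K$, so it annihilates $\psi$. This gives (ii).

For (iii), label each unordered pair of distinct points of $D_i$ as $x,y$, with $\alpha=a(y)\le a(x)$. Take $j\in J$ with $x\in K_j$. By weak compactness there are $y',b'\in K_j$ with $\|y-y'\|\le\alpha$ and $\|b_i-b'\|\le\rho/2$. Put
$$x\oplus y=y\oplus x=(1-t)\frac{x+y'}2+tb'\in K_j,\qquad t=\frac\alpha{\rho+\alpha}.$$
Its distance from $b_i$ is at most $(1-t)(\rho+\alpha/2)+t\rho/2=\rho$. Its distance from $(x+y)/2$ is at most $\alpha/2+2t\le A\alpha$.

Finally, $a$ is weakly lower semicontinuous, so $a(z_0)=0$ for some $z_0\in K$. Thus $z_0\in\bigcap_{j\in J}K_j$ and $K\subset B(z_0,1)$. The points $p_i^0=(1-\rho)b_i+\rho z_0$ satisfy (iv), since $a(p_i^0)\le a(b_i)$. $\square$

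Put $D=\prod_{i\in G}D_i$, with $\oplus$ acting coordinatewise. An ultrafilter $\mathcal P$ on $D$ is *central* if $\lim_{p\to\mathcal P}L(a(p_i))=0$. The principal ultrafilters at $b=(b_i)$ and $p^0=(p_i^0)$ are central. By (ii) and density, every central $\mathcal P$ satisfies
$$\lim_{p\to\mathcal P}L\big((\|p_i-y\|-1)^+\big)=0\qquad\forall y\in K.\tag{3.2}$$

Let $\Pi$ be the set of pairs $(i,h)$, where $i\in G$ and $h:D_i\to K$ is any mapping. Given $w\in(0,1]$ and $q\in\Gamma^+$, define bounded functions on $\Pi$ by
$$e(i,h)=\sup_{x,x'\in D_i}\big(\|hx-hx'\|-w\|x-x'\|\big)^+,$$
$$e_y(i,h)=\sup_{x\in D_i}\big(\|hx-T^qy\|-(1-w)-w\|x-y\|\big)^+\qquad(y\in K).$$
A *test of type $(w,q)$* is a positive linear functional $\tau$ on $\ell_\infty(\Pi)$, acting on the variable $(i,h)$, such that
$$\tau(e)=0,\qquad\tau(e_y)=0\quad\forall y\in K,\qquad\tau(\varphi(i))\le L(\varphi)\quad\forall\varphi\in\ell_\infty(G),\ \varphi\ge0.\tag{3.3}$$
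One may think of $h$ as a composition of midpoint operations and of the mappings $T^m$, in which the variable has weight $w$. If $\iota_i:D_i\to K$ is the inclusion, then $\tau_0(\Phi)=L(\Phi(i,\iota_i))$ is a nonzero test of type $(1,0)$.

**Lemma 3.5.** *Let $\tau$ be a test of type $(w,q)$.*

(a) *If $\mathcal Q$ is central, then*
$$\tau^{\mathcal Q}(\Phi)=\lim_{c\to\mathcal Q}\tau\big(\Phi(i,h(\,\cdot\oplus c_i))\big)$$
*is a test of type $(w/2,q)$.*

(b) *If $m\in\Gamma^+$ and $B\subset G\cap(G+m)$, then*
$$\tau^{B,m}(\Phi)=\tau\big(1_B(i)\,\Phi(i-m,hT^m)\big)$$
*is a test of type $(w,q+m)$.*

**Proof.** In each case, let $e'$ and $e'_y$ be the functions belonging to the new type. In (a), inequality (3.1) gives
$$e'(i,h(\,\cdot\oplus c_i))\le e(i,h)+2Aa(c_i),$$
$$e_y'(i,h(\,\cdot\oplus c_i))\le e_y(i,h)+Aa(c_i)+(\|c_i-y\|-1)^+.$$
Now use centrality, (3.2) and (3.3).

In (b), nonexpansiveness gives $e'(i-m,hT^m)\le e(i,h)$ and $e'_y(i-m,hT^m)\le e_{T^my}(i,h)$ for $i\in B$. The last condition in (3.3) follows from the invariance of $L$. $\square$

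Give $K\times K$ the weak topology. A test $\tau$ and an ultrafilter $\mathcal P\in\beta D$ determine a Radon measure $\nu(\tau,\mathcal P)$ on $K\times K$ by
$$\int f\,d\nu(\tau,\mathcal P)=\lim_{p\to\mathcal P}\tau\big(f(hb_i,hp_i)\big)\qquad\text{for continuous }f.\tag{3.4}$$
Let $S\subset E$ be bounded, closed and convex. We denote by $\mathcal U(S)$ the set of central ultrafilters $\mathcal P$ such that, for every type $(w,q)$ and every test $\tau$ of that type,
$$\operatorname{supp}\nu(\tau,\mathcal P)\subset\{(u,v):v-u\in wS\}.\tag{3.5}$$
Since $\tau_0\neq0$, we have $\mathcal U(\emptyset)=\emptyset$.

**Lemma 3.6.** *The set $\mathcal U(S)$ is closed in $\beta D$. If $\mathcal P\in\mathcal U(S)$, then $\mathcal P\oplus\mathcal P\in\mathcal U(S)$.*

**Proof.** Centrality is a closed condition. So is (3.5), since it says that (3.4) is zero for every continuous $f\ge0$ vanishing on a given closed set.

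Let $\mathcal P\in\mathcal U(S)$. Then $\mathcal P\oplus\mathcal P$ is central, because
$$a(p_i\oplus c_i)\le\tfrac12a(p_i)+\big(\tfrac12+2A\big)a(c_i).$$
Let $\tau$ have type $(w,q)$, let $g\in E^*$, and put $\chi(v)=(g(v)-\sup_Sg)^+$. Since $\chi$ is convex, $b_i\oplus c_i=c_i\oplus b_i$ and $b_i\oplus b_i=b_i$, we have
$$\chi\Big(\frac{h(p_i\oplus c_i)-hb_i}w\Big)\le\frac12\chi\Big(\frac{h(p_i\oplus c_i)-h(b_i\oplus c_i)}{w/2}\Big)+\frac12\chi\Big(\frac{h(c_i\oplus b_i)-h(b_i\oplus b_i)}{w/2}\Big).$$
Apply $\tau$, let $c\to\mathcal P$, and then let $p\to\mathcal P$. The two terms on the right become the integrals of $\frac12\chi\big(\frac{v-u}{w/2}\big)$ against $\nu(\tau^{\mathcal P},\mathcal P)$ and $\nu(\tau^{\mathcal B},\mathcal P)$, where $\mathcal B$ is the principal ultrafilter at $b$. Both vanish by Lemma 3.5(a) and (3.5).

Thus $\chi((v-u)/w)=0$ on the support of $\nu(\tau,\mathcal P\oplus\mathcal P)$. Since $g$ is arbitrary, the Hahn–Banach theorem gives (3.5) for $\mathcal P\oplus\mathcal P$. $\square$

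We identify points of $E$ with constant elements of $\ell_\infty(G,E)$. For $p\in D$ and $y\in\ell_\infty(G,E)$, put
$$R(p,y)=L\big((\|p_i-y_i\|-1+\rho)^+\big).$$
A bounded closed convex set $S$ is *realizable* if there are $\mathcal P\in\mathcal U(S)$ and $z\in K$ with $\lim_{p\to\mathcal P}R(p,z)=0$. Realizable sets are nonempty. The next lemma shows that it is enough to reach $z$ as a weak limit.

**Lemma 3.7.** *Let $W\subset\ell_\infty(G,E)$ be separable, weakly compact and convex, and let $z\in K$. Suppose that there is an ultrafilter on $D\times W$ whose first projection belong to $\mathcal U(S)$, whose second projection converges weakly to $z$, and along which $R(p,y)\to0$. Then $S$ is realizable.*

**Proof.** The set $\mathfrak M$ of all such ultrafilters is nonempty and compact. Define
$$(p,y)*(c,y')=\big(p\oplus c,(y+y')/2\big).$$
By (3.1),
$$R\big(p\oplus c,(y+y')/2\big)\le\tfrac12R(p,y)+\tfrac12R(c,y')+A\,L(a(c_i)).$$
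Together with Lemma 3.6, this shows that $\mathcal R*\mathcal R\in\mathfrak M$ whenever $\mathcal R\in\mathfrak M$.

Give the closed span of $W$, which contains $z$, the norm $|\cdot|$ of Lemma 3.1. Choose $\mathcal R\in\mathfrak M$ minimizing $r=\lim_{\mathcal R}|y-z|$, and let $\mathcal Y$ be its second projection. By minimality,
$$\lim_{y\to\mathcal Y}\lim_{y'\to\mathcal Y}|y+y'-2z|\ge2r.$$
Fix a metric for the weak topology of $W$. Choose $y^k\in W$ successively, within $1/k$ of $z$ in this metric, so that $v_k=y^k-z$ satisfies
$$\big||v_k|-r\big|<\frac1k,\qquad\lim_{y'\to\mathcal Y}|v_k+y'-z|>2r-\frac1k,\qquad|v_l+v_k|>2r-\frac1l\quad(l<k).$$
This is possible because each requirement on $y^k$ defines a member of $\mathcal Y$.

After passing to a subsequence for which the inner limits exist, $\lim_k\lim_l|v_k+v_l|=2r$. The sequence $\{v_k\}$ is weakly null, so Lemma 3.1 gives $r=0$. Since $R(p,z)\le R(p,y)+\|y-z\|_\infty$, the first projection of $\mathcal R$ and the point $z$ realize $S$. $\square$

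**Lemma 3.8.** *There is a minimal realizable set.*

**Proof.** We have $\|hp_i-hb_i\|\le w\rho+e(i,h)$ for all $p\in D$. Hence $B(0,\rho)$ is realized by the principal ultrafilter at $p^0$ and the point $z_0$.

Let $\{S_\gamma\}$ be a chain of realizable sets, directed by reverse inclusion, with $S_\gamma$ realized by $\mathcal P_\gamma$ and $z_\gamma$. Let $W$ be the closed convex hull of $K$. Let $\mathcal R_\gamma\in\beta(D\times W)$ be the image of $\mathcal P_\gamma$ under $p\mapsto(p,z_\gamma)$, and take a cluster point $\mathcal R$ of this net.

By Lemma 3.6, the first projection of $\mathcal R$ belongs to every $\mathcal U(S_\gamma)$. By (3.5), it belongs to $\mathcal U(\bigcap_\gamma S_\gamma)$. Also $\lim_{\mathcal R}R(p,y)=0$. Since $D\times K\in\mathcal R$, the second projection converges weakly to a point of $K$. Thus $\bigcap_\gamma S_\gamma$ is realizable by Lemma 3.7, and Zorn's lemma applies. $\square$

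**Lemma 3.9.** *Let $S$ be realizable, and let $S^+$ be a slice of $S$ with $\operatorname{diam}S^+\le\rho/2$. Then $S\setminus S^+$ is realizable.*

**Proof.** The set $S\setminus S^+$ is closed and convex. Let $\mathcal P$ and $z$ realize $S$.

*Step 1: choice of return times.* Enumerate $\Gamma^+$ as $\{q^r\}_{r\ge1}$. Choose $m^1,m^2,\ldots\in\Gamma^+$ successively so that the sums $m(k,l)=m^{k+1}+\dots+m^l$ satisfy, for $0\le k<l$,
$$\lim_{p\to\mathcal P}L\big(\psi(T^{m(k,l)}p_i)\big)<2^{-l},\qquad\|T^{q^r+m(k,l)}z-x_s\|>1-\frac1l\quad(r,s\le l).\tag{3.6}$$
At stage $l$, these are finitely many conditions on $m^l$ of the form covered by Lemma 3.3.

Since $K$ is weakly compact and weakly metrizable, Ramsey's theorem and a diagonal argument give positive integers $k_1<k_2<\cdots$ and $z'\in K$ such that $T^{m(k_r,k_s)}z\to z'$ weakly as $r\to\infty$, uniformly in $s>r$. Put
$$M_N=\{m(k_r,k_s):N\le r<s\le2N\},\qquad G_N=G\setminus\bigcup_{m\in M_N}(G+m).$$
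The sets $G_N+m(0,k_r)$, $N\le r\le2N$, are pairwise disjoint, so $L(G_N)\le1/(N+1)$. By (3.6) and density,
$$\liminf_{N\to\infty}\ \min_{m\in M_N}\|T^{q+m}z-v\|\ge1\qquad\forall q\in\Gamma^+,\ v\in K.\tag{3.7}$$

*Step 2: construction of a new ultrafilter.* For each $N$, partition $G\setminus G_N$ into sets $B_m\subset G\cap(G+m)$, $m\in M_N$. Define $\Theta_N:D\to D$ and $y^N\in\ell_\infty(G,E)$ by
$$\big((\Theta_Np)_i,\ y_i^N\big)=\begin{cases}(T^mp_{i-m},\ T^mz),&i\in B_m,\\ (b_i,\ z'),&i\in G_N.\end{cases}$$
Let $\mathcal P_N$ be the image of $\mathcal P$ under $\Theta_N$. Lemma 3.4(ii), the invariance of $L$ and (3.6) give
$$\lim_{p\to\mathcal P_N}L(a(p_i))\le\sum_{l>N}l\,2^{-l}.\tag{3.8}$$
By nonexpansiveness, $R(\Theta_Np,y^N)\le|M_N|R(p,z)+2L(G_N)$. Hence
$$\lim_{p\to\mathcal P_N}R(p,y^N)\le\frac2{N+1}.\tag{3.9}$$

The finitely valued elements of $\ell_\infty(G,E)$ embed isometrically into the continuous functions on $\beta G\times B_{E^*}$, where the dual ball $B_{E^*}$ has the weak\* topology. For each $g\in E^*$, we have $\sup_i|g(y_i^N-z')|\to0$. So the images of $y^N-z'$ are bounded and tend to zero pointwise. By dominated convergence, $y^N\to z'$ weakly in $\ell_\infty(G,E)$. The closed convex hull $W$ of $\{y^N\}$ is therefore separable and weakly compact.

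Let $\mathcal R_N\in\beta(D\times W)$ be the image of $\mathcal P_N$ under $p\mapsto(p,y^N)$. Let $\mathcal R$ be a cluster point of $\{\mathcal R_N\}$, with first projection $\mathcal P'$. Then $\mathcal P'$ is central by (3.8), $\lim_{\mathcal R}R(p,y)=0$ by (3.9), and the second projection converges weakly to $z'$. By Lemma 3.7, it remains to verify (3.5) for $\mathcal P'$ and $S\setminus S^+$.

*Step 3: the slice is avoided.* Fix a test $\tau$ of type $(w,q)$, and consider the open set
$$\Omega=\{(u,v)\in K\times K:v-u\notin w(S\setminus S^+)\}.$$
Since $\mathcal P'$ is a cluster point of $\{\mathcal P_N\}$, it suffices to prove that
$$\nu(\tau,\mathcal P_N)(\Omega)\to0.\tag{3.10}$$
As $T^mb_{i-m}=b_i$ for $i\in B_m$, we have
$$\nu(\tau,\mathcal P_N)=\nu_N^0+\sum_{m\in M_N}\nu(\tau^{B_m,m},\mathcal P),\tag{3.11}$$
where $\nu^0_N$ is the contribution of $G_N$ and has mass at most $1/(N+1)$.

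Every $(u,v)$ in the support of $\nu(\tau^{B_m,m},\mathcal P)$ satisfies
$$v-u\in wS,\qquad\|v-T^{q+m}z\|\le1-w\rho.\tag{3.12}$$
The first assertion is (3.5). For the second, $\tau^{B_m,m}$ has type $(w,q+m)$, and for this type
$$\|hp_i-T^{q+m}z\|\le1-w\rho+w(\|p_i-z\|-1+\rho)^++e_z(i,h).$$
By (3.3) and $\lim_{\mathcal P}R(p,z)=0$, the continuous function $(g(v-T^{q+m}z)-1+w\rho)^+$ has integral zero for every $g\in B_{E^*}$. It therefore vanishes on the support, which proves (3.12).

Let $U_N$ be the set of $u\in K$ for which there are $v\in K$ and $m\in M_N$ with
$$v-u\in wS^+,\qquad\|v-T^{q+m}z\|\le1-w\rho.$$
We claim that each closed ball of radius $w\rho/8$ misses $U_N$ for all large $N$. We may assume that the ball contains a point $u_0$ with $v_0-u_0\in wS^+$ for some $v_0\in K$; fix such a pair. If the ball contains $u\in U_N$, with corresponding $v$ and $m$, then
$$\|v-v_0\|\le\|u-u_0\|+w\operatorname{diam}S^+\le\tfrac34w\rho.$$
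Thus $\|v_0-T^{q+m}z\|\le1-w\rho/4$. By (3.7), this is impossible for large $N$.

By (3.4), the first marginal $\theta$ of $\nu(\tau,\mathcal P_N)$ does not depend on $N$. Let $\eta>0$. Since $K$ is separable, there is a finite union $Z$ of closed balls of radius $w\rho/8$ with $\theta(K\setminus Z)<\eta$. For large $N$, the set $Z$ misses $U_N$. By (3.12), the supports of the measures in the sum in (3.11) then miss $\Omega\cap(Z\times K)$. Consequently
$$\nu(\tau,\mathcal P_N)(\Omega)\le\frac1{N+1}+\eta,$$
and (3.10) follows. $\square$

We can now prove the main theorem.

**Theorem 3.10.** *Let $E$ be a Banach space with the Radon–Nikodým property, and let $C=\bigcup_{j=1}^nC_j$ be a union of nonempty weakly compact convex subsets of $E$. Let $\mathcal T$ be a commuting family of nonexpansive self-mappings of $C$. Then there is a nonempty set $F\subset C$ of at most $n$ points such that $TF=F$ for every $T\in\mathcal T$. In particular, every nonexpansive $T:C\to C$ has a periodic point of period at most $n$.*

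**Proof.** We may assume that $\mathcal T$ is a semigroup containing the identity. It suffices to find a nonempty invariant set of at most $n$ points. Indeed, a minimal nonempty invariant subset $F$ of it satisfies $TF=F$, because $TF$ is invariant by commutativity.

We use induction on $n$. Let $K$ be a minimal admissible set. Suppose first that $K$ is connected, as it is when $n=1$. If $K$ had more than one point, Lemma 3.2 would give (H), after division of the norm by $d$. Lemma 3.8 would then give a minimal realizable set. This set has a slice of diameter at most $\rho/2$ by the Radon–Nikodým property, and Lemma 3.9 contradicts its minimality. Hence $K$ is a single point.

Suppose now that $K$ has $k\ge2$ components. Each is a union of some of the nonempty sets $K\cap C_j$, and $\mathcal T$ acts on the set of components. For $T\in\mathcal T$, the union of the components meeting $TK$ is admissible, so it equals $K$. Thus every $T\in\mathcal T$ permutes the components.

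Choose a component $K^0$ consisting of at most $n/k$ of the nonempty sets $K\cap C_j$, and put $\mathcal T_0=\{T\in\mathcal T:TK^0\subset K^0\}$. By induction, there is a nonempty set $F_0\subset K^0$ of at most $n/k$ points with $TF_0=F_0$ for all $T\in\mathcal T_0$.

If $T,T'\in\mathcal T$ map $K^0$ into the same component and $U=T^{k!-1}$, then $UT,UT'\in\mathcal T_0$. Therefore
$$TF_0=T(UT')F_0=T'(UT)F_0=T'F_0.$$
So the invariant set $\bigcup_{T\in\mathcal T}TF_0$ has at most $k|F_0|\le n$ points. $\square$

**Theorem 3.11.** *Let $E$ be a Banach space with the Radon–Nikodým property, and let $C$ be a nonempty finite union of weakly compact convex subsets of $E$. Let $\mathcal T$ be a commuting family of self-mappings of $C$, each $\lambda$-firmly nonexpansive for some $\lambda\in(0,1)$, which may depend on the mapping. Then $\mathcal T$ has a common fixed point.*

**Proof.** Take $F$ from Theorem 3.10, and let $x\in F$ and $T\in\mathcal T$. It is known that periodic points of $\lambda$-firmly nonexpansive mappings are fixed (see [2]); we include a short argument.

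Put $x_k=T^kx$. For $l\ge0$, the sequence $\|x_{k+l}-x_k\|$ is periodic and nonincreasing in $k$, so it is a constant $d_l$. Let $d=\max_ld_l$, and let $l$ be least with $d_l=d$. If $d>0$, then $l\ge1$, and (1.1) gives
$$d\le\big\|\big((1-\lambda)x_l+\lambda x_{l+1}\big)-\big((1-\lambda)x_0+\lambda x_1\big)\big\|\le\lambda(1-\lambda)d_{l-1}+\big(1-\lambda(1-\lambda)\big)d<d.$$
Hence $d=0$, that is, $Tx=x$. $\square$

**Corollary 3.12.** *Let $E$ be a reflexive Banach space, and let $C$ be a union of $n$ nonempty closed convex subsets of $E$. Let $\mathcal T$ be a commuting family of nonexpansive self-mappings of $C$, and suppose that the semigroup it generates has a bounded orbit. Then $\mathcal T$ permutes a nonempty set of at most $n$ points. If each member of $\mathcal T$ is $\lambda$-firmly nonexpansive for some $\lambda\in(0,1)$, then $\mathcal T$ has a common fixed point.*

**Proof.** Let $\Sigma$ be the semigroup generated by $\mathcal T$ and the identity, and let $\Sigma x_0$ be bounded. The function
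$$s(x)=\inf_{T\in\Sigma}\ \sup_{U\in\Sigma}\|x-TUx_0\|$$
is continuous and convex, has bounded sublevel sets, and satisfies $s(Tx)\le s(x)$ for $x\in C$ and $T\in\Sigma$. Hence $\{x\in C:s(x)\le s(x_0)\}$ is an invariant union of at most $n$ nonempty weakly compact convex sets. Apply Theorems 3.10 and 3.11 to it. $\square$

We finish by showing that the number of pieces must be finite, even if their union is weakly compact.

**Example 3.13.** Let $E$ be the space of real sequences $x=(x(s))_{s\ge1}$ with
$$|x|=\Big(\sum_{r\ge0}\ \max_{2^r\le s<2^{r+1}}x(s)^2\Big)^{1/2}<\infty.$$
It is an $\ell_2$-sum of finite-dimensional spaces, so it is reflexive. Give it the equivalent norm $\|x\|=\max\{\|x\|_\infty,|x|/4\}$. For $k\ge0$, put
$$u_k(s)=\frac{\min\{k,s\}}{\max\{k,s\}}.$$
Then $u_0=0$, $|u_k|^2\le1+2\sum_{j\ge0}4^{-j}<4$, and $u_k\to0$ coordinatewise, hence weakly. Thus $C=\{u_k:k\ge0\}$ is a weakly compact countable union of one-point sets.

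For $k<l$, the smaller of $u_k(s)$ and $u_l(s)$ is at least $k/l$ times the larger. It follows that $\|u_l-u_k\|_\infty\le1-k/l$, with equality at $s=l$, and that $|u_l-u_k|\le4(1-k/l)$. Therefore $\|u_l-u_k\|=1-k/l$.

Define $Tu_k=u_{k+1}$. At the coordinate $s=l+1$, both $u_l-u_k$ and $Tu_l-Tu_k$ take the value
$$\frac{l-k}{l+1}=\|Tu_l-Tu_k\|.$$
So $T$ satisfies (1.1) for every $\lambda\in(0,1)$, but it has no periodic point.

**Remark 3.14.** The bound $n$ in Theorem 3.10 is sharp. For $n\ge3$ it is attained on a connected set, by rotating the boundary of a regular Euclidean $n$-gon through $2\pi/n$. The hypothesis on $E$ cannot be omitted, even for $n=1$, by Alspach's example [1].

## References

[1] D. E. Alspach, *A fixed point free nonexpansive map*, Proc. Amer. Math. Soc. **82** (1981), 423–424.

[2] D. Ariza-Ruiz, L. Leuştean, and G. López-Acedo, *Firmly nonexpansive mappings in classes of geodesic spaces*, Trans. Amer. Math. Soc. **366** (2014), 4299–4322; arXiv:1203.1432.

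[3] C. S. Barroso, *Every Banach space isomorphic to $c_0$ has the weak fixed point property*, preprint, 2026, arXiv:2612.09234.

[4] R. E. Bruck, *A common fixed point theorem for a commuting family of nonexpansive mappings*, Pacific J. Math. **53** (1974), 59–71.

[5] J. Diestel and J. J. Uhl, Jr., *Vector Measures*, Mathematical Surveys 15, American Mathematical Society, Providence, 1977.

[6] W.-S. Du, Y.-Y. Huang, and C.-L. Yen, *Fixed point theorems for nonexpansive mappings on nonconvex sets in UCED Banach spaces*, Int. J. Math. Math. Sci. **31** (2002), 251–257.

[7] K. Goebel, *On the structure of minimal invariant sets for nonexpansive mappings*, Ann. Univ. Mariae Curie-Skłodowska Sect. A **29** (1975), 73–77.

[8] W. Kaczor, *Fixed points of asymptotically regular nonexpansive mappings on nonconvex sets*, Abstr. Appl. Anal. **2003** (2003), 83–91.

[9] L. A. Karlovitz, *Existence of fixed points of nonexpansive mappings in a space without normal structure*, Pacific J. Math. **66** (1976), 153–159.

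[10] G.-E. Kim, *Approximating fixed points of $\lambda$-firmly nonexpansive mappings in Banach spaces*, Int. J. Math. Math. Sci. **24** (2000), 441–448.

[11] T.-C. Lim, *Characterizations of normal structure*, Proc. Amer. Math. Soc. **43** (1974), 313–319.

[12] E. Odell and Th. Schlumprecht, *Asymptotic properties of Banach spaces under renormings*, J. Amer. Math. Soc. **11** (1998), 175–188.

[13] OpenAI, *Fixed points of nonexpansive maps in reflexive Banach spaces*, preprint, September 24, 2026, github.com/openai/math.

[14] R. Smarzewski, *On firmly nonexpansive mappings*, Proc. Amer. Math. Soc. **113** (1991), 723–725.
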